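\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{processes}[theorem]{The processes}
\newtheorem{freeprocess}[theorem]{The free process}
\newtheorem{coordinates}[theorem]{Trigonometric coordinates}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Mean particle counts of multivariate Jacobi processes]{Mean particle counts of multivariate Jacobi processes and the zeros of the expected characteristic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The expected characteristic polynomial of a suitably normalized $\beta$-Jacobi process does not depend on $\beta>0$. We show that its zeros count the particles: for every deterministic starting point, the expected number of particles in an interval differs from the number of zeros there by at most $C(1+1/\beta)$. The constant $C$ is independent of the dimension, the time, the starting point and the other two parameters, and the order in $\beta$ is optimal. A limit case gives the Kolmogorov rate $C/N$ for the mean spectral distributions of GOE and GUE matrices with arbitrary deterministic additive deformations. The bound can fail for a temperature which varies continuously in space, although the expected polynomial then stays the same.
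\end{abstract}

\maketitle

\section{Introduction}

Fix an integer $N\ge1$ and parameters $\kappa\in]0,\infty[$ and $p,q>N-1$. The associated $\beta$-Jacobi process $(X_t)_{t\ge0}$, with $\beta=2\kappa$, is the diffusion on the alcove $A_N:=\{x\in\mathbb R^N:\ -1\le x_1\le\ldots\le x_N\le1\}$ with generator
\begin{equation}\label{generator}
L=\frac1\kappa\sum_{i=1}^N(1-x_i^2)\partial_i^2+\sum_{i=1}^N\Bigl((p-q)-(p+q)x_i+2\sum_{j:\,j\ne i}\frac{1-x_ix_j}{x_i-x_j}\Bigr)\partial_i .
\end{equation}
Its stationary distribution is a $\beta$-Jacobi ensemble. For $\beta=1,2,4$ and suitable $p,q$, it is the radial part of a Brownian motion on a compact Grassmann manifold; see \cite{Dem, V}. Voit \cite{V} observed that the part of $L$ which contains the temperature $1/\kappa$ annihilates the elementary symmetric polynomials. Hence, for a deterministic starting point,
\begin{equation}\label{char-pol}
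\mathbb E\Bigl(\prod_{i=1}^N(y-X_{t,i})\Bigr)=\prod_{i=1}^N(y-z_i(t)),
\end{equation}
where $z(t)\in A_N$ is the frozen process with $\kappa=\infty$ and the same start. If one starts in the zeros of the Jacobi polynomial $P_N^{(q-N,p-N)}$, then $z(t)$ is constant, and the limit $t\to\infty$ gives Aomoto's formula \cite{A}. Related identities for other root systems are in \cite{KVW, RV}.

The left side of (\ref{char-pol}) is the mean of a quantity of varying sign, and it is not clear what its zeros say about the particles. In this paper we show that they give the mean particle counts up to a bounded error. There is an absolute constant $C$ with
\begin{equation}\label{main}
\Bigl|\,\mathbb E\,\#\{i:\ X_{t,i}\le y\}-\#\{i:\ z_i(t)\le y\}\Bigr|\le C\Bigl(1+\frac1\kappa\Bigr)
\end{equation}
for all $N,\kappa,p,q$ as above, all starting points in $A_N$, all $t\ge0$ and all $y\in\mathbb R$; see Theorem \ref{main-theorem}. No regularity of the starting configuration is needed, and $y$ may lie at an edge or in a gap of the spectrum. The same bound holds for the comparison with the free Jacobi process. By a limit transition, (\ref{main}) also holds for Dyson's Brownian motions and Laguerre processes. Moreover, for every deterministic symmetric or Hermitian matrix $A$ and a GOE or GUE matrix $G$ respectively, the mean spectral distribution of $A+G$ has Kolmogorov distance at most $C/N$ from the corresponding free convolution.

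The factor $1+1/\kappa$ in (\ref{main}) is optimal up to an absolute constant; we do not determine the best constant. We also show that (\ref{main}) is not a formal consequence of (\ref{char-pol}). If $1/\kappa$ is replaced by a continuous function of the position of the particle, then (\ref{char-pol}) is unchanged. However, there are such functions, arbitrarily close to a constant, for which the supremum over $y$ of the left side of (\ref{main}) tends to infinity with $N$; see Theorem \ref{optimal}.

Bounded errors for mean counts are known for undeformed matrix models: see G\"otze and Tikhomirov \cite{GT1} for the GUE and LUE, \cite{TTK} for the GOE, and \cite{GT2} for Wigner matrices. For general starting points, the closest results known to us are the rigidity estimates of Huang and Landon \cite{HL} for Dyson's Brownian motions with $\beta\ge1$, where the error in the count is a power of $\log N$; see also \cite{AH} and, for related recent work, \cite{HX, Y}. Estimates of that type cannot give (\ref{main}), because already for the GUE the counts fluctuate on the scale $\sqrt{\log N}$ \cite{G}. Limit theorems for the empirical distributions of random and frozen Jacobi processes with general starting points are proved in \cite{AVW}.

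As in \cite{HL}, we work along the characteristics of the free process. We need a local law without logarithmic factors, of the kind proved by Bourgade, Mody and Pain \cite{BMP} for $\beta$-ensembles in equilibrium. An integration of such a law over all scales would still lose a factor $\log N$. We therefore isolate the term which causes the bias, and we bound it by the Rolle theorem of Voorhoeve \cite{Vo} for complex exponential polynomials. An inequality of Pleijel \cite{P} then leads to the counts.

Section 2 fixes the setting, and Section 3 contains the deterministic estimates. In Section 4 we treat the logarithm of the characteristic polynomial by stochastic analysis. The bound (\ref{main}) and its limit cases are derived in Section 5. Section 6 deals with the start in the zeros of Jacobi polynomials and with optimality.

A word on normalizations: our $X_t$ is the renormalized process $\tilde X_t$ of \cite{V}. We write $\tau:=1/\kappa$ and $K:=1+\tau$, and we allow $\tau=0$. The letters $C,C_0,C_1$ denote positive absolute constants, where $C$ may change from line to line.

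\section{Jacobi processes and their frozen and free versions}

\begin{processes}\label{sec-processes}
Put $a:=p-N+1>0$, $b:=q-N+1>0$, and
$$\sigma(x):=1-x^2,\qquad \ell(x):=a(1-x)-b(1+x).$$
Then $L=\tau\mathcal A+\mathcal B$ with
$$\mathcal A:=\sum_i\sigma(x_i)\partial_i^2,\qquad \mathcal B:=\sum_i\Bigl(\ell(x_i)+2\sum_{j:\,j\ne i}\frac{\sigma(x_i)}{x_i-x_j}\Bigr)\partial_i .$$
Both operators preserve the symmetric polynomials and do not raise degrees. By Theorem 1.1 of \cite{AVW}, each $x_0\in A_N$ is the starting point of a unique continuous path $z(t)$ which, for $t>0$, lies in the interior of $A_N$ and is an integral curve of $\mathcal B$. This path is constant if $x_0$ consists of the zeros of $P_N^{(q-N,p-N)}$.

By a Jacobi process starting in $x_0$ we mean a continuous $A_N$-valued process with $X_0=x_0$ such that $F(X_t)-\int_0^tLF(X_r)\,dr$ is a martingale for all symmetric polynomials $F$. This determines the moments and thus the law of $X_t$, and it covers the processes of \cite{Dem, V}. For $\tau=0$ we take $X_t=z(t)$.

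Such processes exist for all our parameters. Indeed, at a maximum of $F$ on $A_N$ we have $\sigma(x_i)\partial_i^2F\le0$ by symmetry, and $\mathcal BF\le0$ because of the path $z$. So $L$ satisfies the positive maximum principle, and Theorem 4.5.4 of \cite{EK} gives a c\`adl\`ag solution. The martingale property for the second and fourth powers of $F-\text{const}$ shows $\mathbb E|F(X_t)-F(X_r)|^4=O(|t-r|^2)$, so the paths are continuous.

The span of the elementary symmetric polynomials is annihilated by $\mathcal A$ and preserved by $\mathcal B$ (Lemma 3.1 of \cite{V}), which gives (\ref{char-pol}). This argument and the existence proof remain valid if $\tau\mathcal A$ is replaced by $\sum_i\tau(x_i)\sigma(x_i)\partial_i^2$ with a continuous profile $\tau:[-1,1]\to[0,\infty[$. Profiles will appear only in Section 6.

Let $\nu_t:=\sum_i\delta_{X_{t,i}}$. By polynomial approximation, $\int f\,d\nu_t$ is a semimartingale for each smooth function $f$, with drift
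\begin{equation}\label{linear-stat}
\int(\tau\sigma f''+\ell f')\,d\nu_t+\sum_{i\ne j}\frac{(\sigma f')(X_{t,i})-(\sigma f')(X_{t,j})}{X_{t,i}-X_{t,j}}
\end{equation}
and quadratic variation $2\tau\int\sigma|f'|^2d\nu_t$ per unit time. If $f$ also depends on $t$ in a $C^1$ way, then $\int\partial_tf\,d\nu_t$ is added to the drift.
\end{processes}

\begin{freeprocess}
Let $(\mu_t)_{t\ge0}$ be the weakly continuous family of measures of mass $N$ on $[-1,1]$ with $\mu_0=\nu_0$ and
\begin{equation}\label{free}
\frac d{dt}\int f\,d\mu_t=\int\ell f'\,d\mu_t+\iint\frac{(\sigma f')(x)-(\sigma f')(x')}{x-x'}\,d\mu_t(x)\,d\mu_t(x')
\end{equation}
for smooth $f$. This is the free Jacobi process in our normalization; it does not depend on $\kappa$. It is unique because the equations for its moments are triangular. For existence, take the frozen process with $nN$ particles and parameters $na,nb$, where each coordinate of $x_0$ is repeated $n$ times. By (\ref{linear-stat}), the measures $n^{-1}\sum_i\delta_{z_i(t/n)}$ satisfy (\ref{free}) up to $O(1/n)$, and the Arzel\`a--Ascoli theorem gives a limit as $n\to\infty$.
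\end{freeprocess}

\begin{coordinates}
Let $\mathbb H$ be the upper half plane. We write
$$w=-\cos\zeta,\qquad \zeta=\xi+i\eta\in\mathbb H .$$
Then $w\notin[-1,1]$, and the half strip $\mathbb S:=\{0<\xi<\pi,\ \eta>0\}$ is mapped conformally onto $\mathbb H$. For a finite measure $\nu\neq0$ on $[-1,1]$ put
$$h^\nu(\zeta):=\int\log(w-x)\,d\nu(x),\qquad s^\nu(w):=\int\frac{d\nu(x)}{w-x},\qquad m^\nu(\zeta):=s^\nu(w)\sin\zeta .$$
Here we use the principal logarithm on $\mathbb S$ and continue $h^\nu$ analytically to $\mathbb H$, so that $m^\nu=(h^\nu)'$. Primes on $s,\sigma,\ell$ refer to $w$, and primes on functions of $\zeta$ refer to $\zeta$.

For $x=-\cos\vartheta$ with $\vartheta\in[0,\pi]$ we have
\begin{equation}\label{cot}
\frac{\sin\zeta}{w-x}=\frac12\cot\frac{\zeta-\vartheta}2+\frac12\cot\frac{\zeta+\vartheta}2 .
\end{equation}
Let $\hat\nu$ be the measure on $\mathbb R$ which arises from $\nu$ when $\delta_x$ is replaced by $\sum_{n\in\mathbb Z}(\delta_{2\pi n+\vartheta}+\delta_{2\pi n-\vartheta})$. Then $m^\nu(\zeta)=\int(\zeta-\vartheta)^{-1}d\hat\nu(\vartheta)$ as a symmetric limit. Therefore
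\begin{align}
k^\nu(\zeta):=-\eta\,\Im m^\nu(\zeta)&=\int\frac{\eta^2}{|\zeta-\vartheta|^2}\,d\hat\nu(\vartheta),\label{level}\\
\Re\,(m^\nu)'(\zeta)-\frac{\Im m^\nu(\zeta)}\eta&=2\eta^2\int\frac{d\hat\nu(\vartheta)}{|\zeta-\vartheta|^4}\ge0 .\label{pick}
\end{align}
As a function of $\eta$, the quantity $k^\nu(\zeta)$ increases continuously from $\hat\nu(\{\xi\})$ to $\infty$. If $\nu$ has mass $N$, then (\ref{cot}) also gives
\begin{equation}\label{apriori}
|m^\nu(\zeta)+iN|\le 2N/(e^\eta-1).
\end{equation}
Finally, we put
$$v(\zeta):=\frac{\ell(w)}{2\sin\zeta}=\frac a2\cot\frac\zeta2-\frac b2\tan\frac\zeta2 .$$
This is $m^\nu$ for $\nu=\frac a2\delta_{-1}+\frac b2\delta_1$. Hence $\Im v<0$, and (\ref{pick}) applies to $v$.
\end{coordinates}

We write $h_t,s_t,m_t,k_t$ for the functions associated with $\mu_t$, and $H_t:=h^{\nu_t}$, $M_t:=m^{\nu_t}$ for the random ones.

\begin{lemma}\label{ito}
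Let $c:=-N^2-(a+b)N$. For $\nu=\sum_i\delta_{x_i}$, regard $h^\nu$ as a function of $x\in A_N$, and put $m=m^\nu$. Then
\begin{equation}\label{AB}
\mathcal Ah^\nu=m'+m\cot\zeta+N,\qquad \mathcal Bh^\nu=-m^2-2vm-m'+m\cot\zeta+c+N .
\end{equation}
Moreover,
\begin{equation}\label{burgers}
\partial_th_t=-\sigma s_t^2-\ell s_t+c=-m_t^2-2vm_t+c .
\end{equation}
\end{lemma}

\begin{proof}
For $f(x)=\log(w-x)$ we have
\begin{gather*}
(\sigma f')(x)=-\frac{\sigma(w)}{w-x}-w-x,\qquad (\ell f')(x)=-\frac{\ell(w)}{w-x}-(a+b),\\
(\sigma f'')(x)=-\frac{\sigma(w)}{(w-x)^2}+\frac{\sigma'(w)}{w-x}+1 .
\end{gather*}
The divided difference of $\sigma f'$ is thus $-\sigma(w)/((w-x)(w-x'))-1$, and (\ref{free}) gives (\ref{burgers}). In (\ref{linear-stat}) the diagonal is missing. With $s=s^\nu$ we obtain
$$\mathcal Ah^\nu=\sigma s'+\sigma's+N,\qquad \mathcal Bh^\nu=-\sigma s^2-\ell s-\sigma s'+c+N.$$
Now use $\sigma s'=m'-m\cot\zeta$ and $\sigma's=2m\cot\zeta$.
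\end{proof}

Up to a real constant, the drift of $H_t$ differs from the right side of (\ref{burgers}), taken at $M_t$, by $\mathcal TM_t$, where
$$\mathcal Tu:=(\tau-1)u'+(\tau+1)u\cot\zeta .$$

\section{Some estimates along characteristics}

Fix $T>0$ and $\zeta\in\mathbb H$. The characteristic $\zeta_t=\xi_t+i\eta_t$, $t\in[0,T]$, is the solution of
\begin{equation}\label{char}
\dot\zeta_t=2(m_t+v)(\zeta_t),\qquad \zeta_T=\zeta .
\end{equation}
Since $\eta_t$ is decreasing and the vector field is bounded on $\{\Im\zeta'\ge\eta\}$, the solution exists on $[0,T]$. It is holomorphic in $\zeta$. We shall estimate
$$I_T(\zeta):=\int_0^T\frac{dt}{\eta_t^2}\qquad\text{and}\qquad \Psi_T(\zeta):=\int_0^T(\mathcal Tm_t)(\zeta_t)\,dt .$$
The equation (\ref{char}) is invariant under $\zeta\mapsto\zeta+2\pi$ and $\zeta\mapsto-\bar\zeta$, and these maps preserve $I_T$, $k_T$ and $|\Im\Psi_T|$. By continuity, we may thus assume $\zeta\in\mathbb S$ in the proofs. The vertical sides of $\mathbb S$ are invariant, so $w_t:=-\cos\zeta_t$ stays in $\mathbb H$.

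In this section all functions are evaluated along the characteristic, and we often omit $t$. By (\ref{burgers}) and (\ref{char}),
\begin{equation}\label{hamilton}
\dot m=-2v'm,\qquad \dot w=2\sigma s+\ell,\qquad \dot s=-\sigma's^2-\ell's=2ws^2+(a+b)s .
\end{equation}
Let $\phi:=\arg(1+w)$ and $\psi:=-\arg(1-w)$ be the base angles of the triangle with vertices $-1,1,w$. Then $0<\phi+\psi<\pi$, and
$$\dot\phi+\dot\psi=\Im\frac{2\dot w}{\sigma}=\Im\Bigl(4s+\frac{2a}{w+1}+\frac{2b}{w-1}\Bigr)\le4\,\Im s<0 .$$
So $\phi+\psi$ is decreasing, and
\begin{equation}\label{ims}
\int_0^T|\Im s|\,dt\le\pi/4 .
\end{equation}

\begin{lemma}\label{clock}
For all $T>0$ and $\zeta\in\mathbb H$, we have $I_T(\zeta)\le2/k_T(\zeta)$.
\end{lemma}

\begin{proof}
Put $k:=k_T(\zeta)$. Choose $t_*\in[0,T]$ with $\phi+\psi\ge\pi/2$ on $]0,t_*[$ and $\phi+\psi\le\pi/2$ on $]t_*,T[$.

By (\ref{hamilton}) and (\ref{pick}) for $v$, we have on all of $[0,T]$
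$$\frac d{dt}\log(\eta|m|)=\frac{2\Im(m+v)}\eta-2\Re v'\le\frac{2\Im m}\eta,\qquad\text{i.e.,}\qquad \frac d{dt}\,\frac1{\eta|m|}\ge\frac{2|\Im m|}{\eta^2|m|}.$$
In particular, $1/(\eta|m|)$ is increasing and at most $1/k$. As $\mu_t$ lives on $[-1,1]$, the argument of $s$ lies in $[\psi-\pi,-\phi]$. Moreover, $\arg\sin\zeta_t=(\phi-\psi)/2$. Hence $|\Im m|\ge|m|\sin((\phi+\psi)/2)$. On $]0,t_*[$ this is at least $|m|/\sqrt2$, and we obtain
$$\int_0^{t_*}\frac{dt}{\eta_t^2}\le\frac1{\sqrt2\,k}.$$

On $]t_*,T[$ we use
$$\frac d{dt}(m+v)=2vv'=-\frac{a^2\sin\zeta_t}{2(1+w)^2}+\frac{b^2\sin\zeta_t}{2(1-w)^2}.$$
The arguments of $\sin\zeta_t/(1+w)^2$ and $\sin\zeta_t/(1-w)^2$ are $-(3\phi+\psi)/2\in]-\pi,0[$ and $(\phi+3\psi)/2\in]0,\pi[$. So $\Im(m+v)$ is increasing there. It follows that $-\dot\eta_t\ge-2\Im(m_T+v)(\zeta)\ge2k/\eta_T$, and thus
$$\int_{t_*}^T\frac{dt}{\eta_t^2}\le\frac{\eta_T}{2k}\int_{t_*}^T\frac{-\dot\eta_t}{\eta_t^2}\,dt\le\frac1{2k}.$$
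The two bounds add up to less than $2/k$.
\end{proof}

The next lemma is a version of the Rolle theorem in \cite{Vo}. For a real analytic function $f:[0,T]\to\mathbb C$ with $f\not\equiv0$ put
$$\mathcal V(f):=\int_0^T|\Im(\dot f/f)|\,dt+\pi\,\#\{t:\ f(t)=0\},$$
and let $\mathcal V(0):=0$.

\begin{lemma}\label{rolle}
For all $\lambda\in\mathbb C$, we have $\mathcal V(f)\le\mathcal V(\dot f-\lambda f)+\pi+2T|\Im\lambda|$.
\end{lemma}

\begin{proof}
Between the zeros of $f$, the variation of $\arg f$ is the integral of the number of its level crossings. Hence, for $f\not\equiv0$,
$$\mathcal V(f)=\int_0^\pi\#\{t:\ \Im(e^{-i\theta}f(t))=0\}\,d\theta .$$
Rolle's theorem gives $\mathcal V(f)\le\mathcal V(\dot f)+\pi$, and this also holds for constant $f$. Apply this to $e^{-\lambda t}f$, and note that a factor $e^{\pm\lambda t}$ changes $\mathcal V$ by at most $T|\Im\lambda|$.
\end{proof}

\begin{proposition}\label{bias}
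For all $T>0$ and $\zeta\in\mathbb H$,
$$|\Im\Psi_T(\zeta)|\le16\pi K\qquad\text{and}\qquad \eta|\Psi_T'(\zeta)|\le C_0K .$$
\end{proposition}

\begin{proof}
The second bound follows from the first by the gradient estimate for bounded harmonic functions. For the first, we write $\mathcal Tm=(\tau-1)\sigma s'+\tau\sigma's$. By (\ref{hamilton}), $\Im(\sigma's)=-\frac d{dt}\arg s$. As $\Im s<0$,
\begin{equation}\label{arg-s}
\Bigl|\int_0^T\Im(\sigma's)\,dt\Bigr|\le\pi .
\end{equation}
The derivative $J_t:=\partial w_t/\partial w_T$ with respect to the end point has no zeros and satisfies
\begin{equation}\label{jacobi-field}
\dot J/J=2\sigma s'+2\sigma's-(a+b).
\end{equation}
We claim that $\mathcal V(J)\le28\pi$. Together with (\ref{arg-s}) and (\ref{jacobi-field}), this gives $|\int_0^T\Im(\sigma s')\,dt|\le15\pi$ and thus the proposition.

To prove the claim, put $P:=a+(w+1)s$ and $Q:=b+(w-1)s$. Then (\ref{hamilton}) yields $\dot P=2sP$ and $\dot Q=-2sQ$. So $PQ=ab-\sigma s^2-\ell s$ is constant in $t$. Since $2s=P-Q-a+b$, we get
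$$\dot P=P^2-(a-b)P-PQ=(P-P_1)(P-P_2)$$
with constants $P_1,P_2$, where $P_1+P_2=a-b$ is real. We choose the labels such that $\Im P_1\ge0$. Put $\lambda:=P_1-P_2$. Then
$$\Im\lambda=2\Im P_1,\qquad \lambda^2=(a+b)^2-4(\sigma s^2+\ell s).$$
Next,
$$\Im P=-\int\frac{(1+x)\Im w}{|w-x|^2}\,d\mu_t(x)\in[2\Im s,0].$$
If $\Im P_1>0$, then $P-P_1$ stays in the lower half plane, and its argument has the derivative $\Im(P-P_2)=\Im P+\Im P_1$. With (\ref{ims}) we conclude that $T\,\Im P_1\le\pi+\pi/2$. In any case,
\begin{equation}\label{imlambda}
T|\Im\lambda|\le3\pi .
\end{equation}

Finally, (\ref{hamilton}) implies
$$\ddot w=2\sigma'(\sigma s^2+\ell s)+\ell\ell'=\lambda^2w-(a^2-b^2).$$
Here $\lambda^2$ is a holomorphic function of $w_T$. Differentiation with respect to $w_T$ shows that $(\partial_t^2-\lambda^2)J$ is a constant multiple of $w$. Therefore $(\partial_t^2-\lambda^2)^2J$ is constant, and in particular $J$ is real analytic. Four applications of Lemma \ref{rolle} and (\ref{imlambda}) give $\mathcal V(J)\le4\pi+8T|\Im\lambda|\le28\pi$, as claimed.
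\end{proof}

\section{Some martingales related to the logarithm of the characteristic polynomial}

For complex random variables we use the norm
$$\|Y\|:=\sup_{n\ge2}\frac1n(\mathbb E|Y|^n)^{1/n}.$$
Markov's inequality gives $\mathbb P(|Y|\ge u)\le C\exp(-u/(C\|Y\|))$. Conversely, if $\mathbb P(|Y|\ge u)\le Ce^{-u/B}$ for all $u\ge u_0$, then $\|Y\|\le C(u_0+B)$ with a new absolute constant.

We first consider an Ornstein--Uhlenbeck process with a random clock.

\begin{lemma}\label{ou}
Let $\gamma$ be a bounded, continuous, adapted process with $\Re\gamma\ge0$, and put $\Gamma_t:=\int_0^t\Re\gamma_r\,dr$. Let $W$ be a continuous complex martingale with $d\langle W,\bar W\rangle\le B^2d\Gamma$ for a constant $B>0$. Then the solution of $dY=-\gamma Y\,dt+dW$ with $Y_0=0$ satisfies
$$\|Y_t\|\le CB\,(1+\|\Gamma_t-g\|)\qquad\text{for all } t\ge0,\ g\in\mathbb R .$$
\end{lemma}

\begin{proof}
We may assume $B=1$. By It\^o's formula, the drift of $\Phi:=\exp(|Y|^2/2)$ is at most $\frac12(1-|Y|^2)\Phi\,d\Gamma$. With $\omega:=e^{-|\Gamma-g|}$, the drift of $\omega\Phi$ is therefore at most
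$$\tfrac12(3-|Y|^2)\,\omega\Phi\,d\Gamma\le e^{1/2}\omega\,d\Gamma .$$
Since $\int\omega\,d\Gamma\le2$, localization and Fatou's lemma give $\mathbb E(\omega_t\Phi_t)\le5$. So the positive part $\Xi$ of $|Y_t|^2/2-|\Gamma_t-g|$ satisfies $\|\Xi\|\le C$. The lemma follows from $|Y_t|\le1/2+\Xi+|\Gamma_t-g|$.
\end{proof}

We now put $\Psi_0:=0$ and
$$\Delta_t:=M_t-m_t,\qquad D_t:=H_t-h_t-\Psi_t,\qquad\text{so that}\quad D_0=0,\quad D_t'=\Delta_t-\Psi_t'.$$
By definition, $\partial_t\Psi_t=-2(m_t+v)\Psi_t'+\mathcal Tm_t$. Thus, by Lemma \ref{ito}, the drift of $D_t(\zeta)$ for fixed $\zeta$ is
\begin{equation}\label{drift}
-2(m_t+v)D_t'-\Delta_t^2+\mathcal T\Delta_t+KN .
\end{equation}
The drift of $D_t'(\zeta)$ is the derivative of (\ref{drift}) with respect to $\zeta$.

\begin{proposition}\label{local-law}
For all $t\ge0$ and $\zeta\in\mathbb H$, we have $\eta\,\|M_t(\zeta)-m_t(\zeta)\|\le CK$.
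\end{proposition}

\begin{proof}
Let $\Lambda$ be the supremum of $\eta\|\Delta_t(\zeta)\|$ over all $t$ and $\zeta$. It is finite by (\ref{apriori}). Cauchy's formula gives $\|\Delta_t'\|\le C\Lambda/\eta^2$. Moreover, $\Delta_t$ is a holomorphic function of $e^{i\zeta}$ in the unit disc which vanishes at $0$. Cauchy's formula on the circle $\eta=1$ thus gives $\|\Delta_t\|\le C\Lambda e^{-\eta}$ for $\eta\ge2$. With $|\cot\zeta|\le1+1/\eta$ and one more application of Cauchy's formula, we obtain on $\mathbb H$
\begin{equation}\label{cauchy}
\|\mathcal T\Delta_t\|\le CK\Lambda/\eta^2,\qquad \|(\mathcal T\Delta_t)'\|\le CK\Lambda/\eta^3 .
\end{equation}

\emph{Step 1: The equation along a characteristic.} Fix $T>0$ and $\zeta\in\mathbb H$, put $I:=I_T(\zeta)$, and evaluate all functions at $(t,\zeta_t)$. Let $Z_t:=\eta_tD_t'(\zeta_t)$. We differentiate (\ref{drift}) and use $\Delta=D'+\Psi'$ and $\dot\eta=2\Im(M+v)-2\Im\Delta$. This leads to
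\begin{equation}\label{Z}
dZ=\Bigl(-\gamma Z-\frac{2\Im\Delta}\eta Z+\rho\Bigr)dt+dW,\qquad Z_0=0,
\end{equation}
where $W$ is the martingale part of $\eta_tM_t(\zeta_t)$, and
$$\gamma:=2(M+v)'-\frac{2\Im(M+v)}\eta,\qquad \rho:=\eta\bigl((\mathcal T\Delta)'-2\Psi'\Delta'\bigr).$$
By (\ref{cauchy}) and Proposition \ref{bias}, $\|\rho_t\|\le CK\Lambda/\eta_t^2$.

The noise in (\ref{Z}) is dominated by the damping. Indeed, write $X_{t,j}=-\cos\vartheta_j$. Then (\ref{cot}) and $|\sin(\zeta'/2)|\ge\operatorname{dist}(\zeta',2\pi\mathbb Z)/\pi$ show that
\begin{align*}
\frac{d\langle W,\bar W\rangle}{dt}&=2\tau\eta^2\sum_{j=1}^N\Bigl|\frac1{4\sin^2((\zeta_t-\vartheta_j)/2)}-\frac1{4\sin^2((\zeta_t+\vartheta_j)/2)}\Bigr|^2\\
&\le\frac{\pi^4}4\tau\eta^2\int\frac{d\hat\nu_t(\vartheta)}{|\zeta_t-\vartheta|^4}\le7\tau\,\Re\gamma ,
\end{align*}
where the last step is (\ref{pick}) for $M$ and $v$.

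Let $Y$ and $\Gamma$ be as in Lemma \ref{ou}. Let $g_t$ be the deterministic number which arises from $\Gamma_t$ when $M$ is replaced by $m$. Then $\|\Gamma_t-g_t\|\le C\Lambda I$, and the lemma gives $\|Y_t\|\le CK(1+\Lambda I)$. Consequently,
$$G_t:=|Y_t|+C_0K+\int_0^t|\rho_r|\,dr\qquad\text{and}\qquad \tilde G:=\Bigl(\frac1I\int_0^TG_t^2\,\frac{dt}{\eta_t^2}\Bigr)^{1/2}$$
satisfy, by Minkowski's inequality,
\begin{equation}\label{G}
\|G_t\|,\ \|\tilde G\|\le CK(1+\Lambda I)\qquad(t\le T).
\end{equation}

\emph{Step 2: The quadratic term.} Put $R_t:=2\int_0^t(|Z_r|+C_0K)^2\eta_r^{-2}dr$. Proposition \ref{bias} gives $\eta|\Delta|\le|Z|+C_0K$. As $\Re\gamma\ge0$, variation of constants for $Z-Y$ yields
$$\eta_t|\Delta_t(\zeta_t)|\le|Z_t|+C_0K\le G_t+R_t .$$
Since $R$ is increasing, it follows that $R_t\le4I\tilde G^2+4IR_t^2$. If $8I\tilde G<1$, then the continuous function $R$, which starts in $0$, cannot reach the value $\tilde G>0$. In this case, $\eta|\Delta_T(\zeta)|\le G_T+\tilde G$.

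Now let $u>0$ and assume $k_T(\zeta)\ge16u$. Then $I\le1/(8u)$ by Lemma \ref{clock}. So $\eta|\Delta_T(\zeta)|<2u$ whenever $G_T<u$ and $\tilde G<u$. With (\ref{G}) we get
\begin{equation}\label{tail}
\mathbb P\bigl(\eta|\Delta_T(\zeta)|\ge2u\bigr)\le C\exp\Bigl(-\frac u{CK(1+\Lambda/u)}\Bigr).
\end{equation}

\emph{Step 3: Small scales and conclusion.} If $k_T(\zeta)<16u$, we choose $\zeta'=\xi+i\eta'$ with $\eta'>\eta$ and $k_T(\zeta')=16u$. For real $\vartheta$ we have $\eta/|\zeta-\vartheta|\le\eta'/|\zeta'-\vartheta|$. Hence, for every $\nu$,
$$\eta\,|m^\nu(\zeta)-m^\nu(\zeta')|\le\int\frac{\eta\eta'\,d\hat\nu(\vartheta)}{|\zeta-\vartheta||\zeta'-\vartheta|}\le k^\nu(\zeta').$$
We apply this to $\mu_T$ and $\nu_T$ and obtain $\eta|\Delta_T(\zeta)|\le32u+2\eta'|\Delta_T(\zeta')|$. Therefore, for all $T$, $\zeta$ and $u$, the right side of (\ref{tail}) bounds $\mathbb P(\eta|\Delta_T(\zeta)|\ge36u)$.

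For $u\ge u_0$ we may replace $\Lambda/u$ by $\Lambda/u_0$ in this bound. This shows
$$\Lambda\le C_1\bigl(u_0+K+K\Lambda/u_0\bigr)\qquad\text{for all }u_0>0 .$$
As $\Lambda<\infty$, the choice $u_0=2C_1K$ gives $\Lambda\le CK$.
\end{proof}

\begin{corollary}\label{mean-log}
For all $T>0$ and $\zeta\in\mathbb H$,
$$\bigl|\mathbb E\,\Im H_T(\zeta)-\Im h_T(\zeta)-\Im\Psi_T(\zeta)\bigr|\le CK^2/k_T(\zeta).$$
\end{corollary}

\begin{proof}
By (\ref{drift}) and (\ref{char}), the process
$$\Im D_t(\zeta_t)-\int_0^t\Im\bigl(\mathcal T\Delta_r-\Delta_r^2\bigr)(\zeta_r)\,dr\qquad(t\le T)$$
is a martingale which starts in $0$. By Proposition \ref{local-law} and (\ref{cauchy}), the absolute value of the integrand has mean at most $CK^2/\eta_r^2$. Now apply Lemma \ref{clock}.
\end{proof}

\section{The mean particle counts}

We need the inequality of Pleijel \cite{P} in the following periodic form.

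\begin{lemma}\label{pleijel}
Let $\zeta\in\mathbb S$, and assume that $y:=-\cos\xi$ is not an atom of $\nu$. Then
$$\bigl|\pi\nu(]y,1])-\Im h^\nu(\zeta)+\eta\,\Re m^\nu(\zeta)\bigr|\le\frac\pi2\,k^\nu(\zeta).$$
\end{lemma}

\begin{proof}
We have $\partial_\eta\Im h^\nu=\Re m^\nu$, and $\Im h^\nu(\zeta)\to\pi\nu(]y,1])$ for $\eta\to0$. Hence the left side is the absolute value of
$$\int\Bigl(\arctan\frac\eta{\xi-\vartheta}-\frac{\eta(\xi-\vartheta)}{|\zeta-\vartheta|^2}\Bigr)d\hat\nu(\vartheta).$$
With $\theta:=\arctan(\eta/|\xi-\vartheta|)\in]0,\pi/2[$, the integrand has the absolute value $\theta-\sin\theta\cos\theta\le\frac\pi2\sin^2\theta$. By (\ref{level}), $\sin^2\theta$ integrates to $k^\nu(\zeta)$.
\end{proof}

\begin{theorem}\label{main-theorem}
There is an absolute constant $C$ with the following property. Let $N\ge1$, $\kappa\in]0,\infty]$ and $p,q>N-1$, and let $(X_t)_{t\ge0}$ be the associated Jacobi process starting in an arbitrary point $x_0\in A_N$. Let $z_i(t)$ be the zeros of the expected characteristic polynomial (\ref{char-pol}), and let $\mu_t$ be as in (\ref{free}). Then, for all $t\ge0$ and $y\in\mathbb R$,
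\begin{align}
\bigl|\mathbb E\,\#\{i:\ X_{t,i}\le y\}-\mu_t(]-\infty,y])\bigr|&\le C(1+1/\kappa),\label{main-free}\\
\bigl|\mathbb E\,\#\{i:\ X_{t,i}\le y\}-\#\{i:\ z_i(t)\le y\}\bigr|&\le C(1+1/\kappa).\label{main-zeros}
\end{align}
\end{theorem}

\begin{proof}
We may assume $t>0$. By right continuity, it suffices to prove (\ref{main-free}) for points $y=-\cos\xi$, $\xi\in]0,\pi[$, which are atoms of neither $\mu_t$ nor $\mathbb E\nu_t$. For such $y$ there is $\eta>0$ with $k_t(\zeta)=K$. We apply Lemma \ref{pleijel} at this point $\zeta$ to $\mu_t$ and to $\nu_t$. Since $k^{\nu_t}(\zeta)\le K+\eta|\Delta_t(\zeta)|$, we obtain
$$\pi\bigl|\mathbb E\nu_t(]y,1])-\mu_t(]y,1])\bigr|\le\bigl|\mathbb E\,\Im(H_t-h_t)(\zeta)\bigr|+\Bigl(1+\frac\pi2\Bigr)\eta\,\mathbb E|\Delta_t(\zeta)|+\pi K .$$
The first term on the right is at most $CK$ by Corollary \ref{mean-log} and Proposition \ref{bias}. The second is at most $CK$ by Proposition \ref{local-law}. Both measures have mass $N$, so (\ref{main-free}) follows.

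For $\kappa=\infty$, the process is $z(t)$, while $\mu_t$ is unchanged. Hence (\ref{main-free}) for $\kappa$ and for $\infty$ gives (\ref{main-zeros}).
\end{proof}

As the constant is uniform, it survives the usual limit transitions. In \ref{sec-processes}, replace $(\sigma,\ell)$ by $(1,0)$ on $\mathbb R$, or by $(x,a)$ on $[0,\infty[$ with $a>0$. The corresponding martingale problems describe Dyson's Brownian motions and Laguerre processes. For $\kappa=1/2,1$ these include the eigenvalues of additively deformed Gaussian matrices and of noncentral Wishart matrices.

\begin{corollary}\label{limits}
Let $\kappa\in]0,\infty[$. For Dyson's Brownian motions and Laguerre processes with arbitrary deterministic starting points, the zeros of the expected characteristic polynomial are real and satisfy (\ref{main-zeros}).

Moreover, let $A$ be a deterministic real symmetric or Hermitian $N\times N$ matrix with empirical spectral distribution $\mu_A$. Let $G$ be a GOE or GUE matrix respectively, whose off-diagonal entries have variance $r/N>0$. Let $\mu_{sc,r}$ be the semicircle law of variance $r$. Then, with an absolute constant $C$,
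$$\sup_{y\in\mathbb R}\bigl|\mathbb E\,\mu_{A+G}(]-\infty,y])-(\mu_A\boxplus\mu_{sc,r})(]-\infty,y])\bigr|\le C/N .$$
\end{corollary}

\begin{proof}
For the first case take $a=b=1$ and the processes $nX_{t/n^2}$. For the second take $b=1$ and $n(X_{t/n}+1)/2$, coordinatewise. For large $n$, the starting points can be chosen such that the rescaled processes start in the given point. Their generators have the form in \ref{sec-processes}, with $(\sigma,\ell)$ replaced by
$$\Bigl(1-\frac{x^2}{n^2},\,-\frac{2x}{n^2}\Bigr)\qquad\text{and}\qquad\Bigl(x-\frac{x^2}n,\ a-\frac{(a+1)x}n\Bigr)$$
respectively. The expectations of the symmetric polynomials of bounded degree solve finite linear systems of ODEs, whose coefficients converge for $n\to\infty$. So the expected characteristic polynomials, their zeros, and the moments of the mean counting measures converge.

For the limit processes, $\sum_iX_{t,i}^2$ and $\sum_iX_{t,i}$ respectively are squared Bessel processes up to a linear time change. Thus the limits of the mean counting measures are determined by their moments, and weak convergence follows. The bound (\ref{main-zeros}) passes to the limit at continuity points, and then to all $y$ by right continuity.

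In the first case, the moments of the rescaled free processes converge in the same way to those of the solution of (\ref{free}) with $(\sigma,\ell)=(1,0)$. This solution is the compactly supported measure $N\cdot((\mu_0/N)\boxplus\mu_{sc,2Nt})$; see Section 4.3 of \cite{AGZ}. The eigenvalues of $A+G$ are distributed as Dyson's Brownian motion with $\kappa=1/2$ or $1$ at time $t=r/(2N)$. Hence (\ref{main-free}) gives the last statement.
\end{proof}

\section{Results for a special starting point}

We now start, as in Section 4 of \cite{V}, in the zeros $z_1<\ldots<z_N$ of $P_N^{(q-N,p-N)}$. We obtain a counterpart of the Chebyshev--Markov--Stieltjes inequalities for the Selberg weight.

\begin{corollary}\label{special}
Let $\kappa\in]0,\infty[$ and $p,q>N-1$. For the Jacobi process starting in $(z_1,\ldots,z_N)$,
$$\bigl|\mathbb E\,\#\{i:\ X_{t,i}\le z_j\}-j\bigr|\le C(1+1/\kappa)\qquad(t\ge0,\ j=1,\ldots,N).$$
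The same holds for the Jacobi ensemble, whose density on $A_N$ is proportional to
$$\prod_{i=1}^N(1+x_i)^{\kappa a-1}(1-x_i)^{\kappa b-1}\prod_{i<j}|x_i-x_j|^{2\kappa}.$$
\end{corollary}

\begin{proof}
The first statement is (\ref{main-zeros}) with $z(t)$ constant. Let $\Pi$ be the law of the ensemble. Integration by parts gives $\int F_1\,LF_2\,d\Pi=-\tau\int\sum_i\sigma(x_i)\partial_iF_1\,\partial_iF_2\,d\Pi$ for symmetric polynomials. So $L$ is negative definite on the symmetric polynomials of bounded degree and mean zero, and $X_t$ converges to $\Pi$ in law. The bound (\ref{main-zeros}) passes to this limit as in the preceding proof.
\end{proof}

For the lower bounds we take $a=b=1/2$, i.e., $p=q=N-1/2$. Then the $z_j$ are the Chebyshev nodes $-\cos((2j-1)\pi/(2N))$. We allow a continuous temperature profile as in \ref{sec-processes}, which does not depend on $N$ and which we regard as a function $\tau(\vartheta)$ of $\vartheta\in[0,\pi]$. For processes starting in the nodes, put
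$$d_N(\vartheta):=\mathbb E\,\#\{i:\ X_{1,i}\le-\cos\vartheta\}-\#\{j:\ z_j\le-\cos\vartheta\}.$$

\begin{lemma}\label{fourier}
For each $n\ge1$,
$$\lim_{N\to\infty}\frac2\pi\int_0^\pi d_N(\vartheta)\sin n\vartheta\,d\vartheta=b_n:=\frac1{\pi^2}\int_0^\pi\tau(\vartheta)\Bigl(\frac{\cot\vartheta\,\sin n\vartheta}n-\cos n\vartheta\Bigr)d\vartheta .$$
\end{lemma}

\begin{proof}
Write $x_j=-\cos\vartheta_j$, and consider the symmetric polynomials $p_n(x):=\sum_j\cos n\vartheta_j$. They vanish at the nodes for $1\le n<2N$. For $\nu=\sum_j\delta_{x_j}$ we have
$$h^\nu=\text{const}-iN\zeta-2\sum_{n\ge1}\frac{p_n}n\,e^{in\zeta},\qquad m^\nu=-iN-2i\sum_{n\ge1}p_ne^{in\zeta}.$$
Since $2v=\cot\zeta$, a comparison of coefficients in the formula (\ref{AB}) for $\mathcal B$ gives
$$Lp_n=-n(2N-n)p_n-2n\sum_{l=1}^{n-1}p_lp_{n-l}+\sum_{j=1}^N(\tau f_n)(\vartheta_j),$$
where
$$f_n(\vartheta):=(\partial_\vartheta^2-\cot\vartheta\,\partial_\vartheta)\cos n\vartheta=n\cot\vartheta\,\sin n\vartheta-n^2\cos n\vartheta .$$

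Fix $n$ and let $N\ge n$. The last sum in $Lp_n$ and the rate of the quadratic variation of $p_n(X_t)$ are $O(N)$, while $n(2N-n)\ge N$. Variation of constants, the Burkholder--Davis--Gundy inequality and induction on $n$ show that each moment of $p_n(X_t)$ is bounded uniformly in $t$ and $N$. By approximation with cosine polynomials, it follows that $N^{-1}\mathbb E\sum_jf(\vartheta_j)\to\pi^{-1}\int_0^\pi f\,d\vartheta$ for continuous $f$, uniformly in $t$. Therefore
$$\mathbb E\,p_n(X_1)=\int_0^1e^{-n(2N-n)(1-t)}\Bigl(\frac N\pi\int_0^\pi\tau f_n\,d\vartheta+o(N)\Bigr)dt\ \longrightarrow\ \frac1{2\pi n}\int_0^\pi\tau f_n\,d\vartheta .$$
On the other hand, integration by parts gives $\mathbb E\,p_n(X_1)=n\int_0^\pi d_N(\vartheta)\sin n\vartheta\,d\vartheta$.
\end{proof}

\begin{theorem}\label{optimal}
\begin{enumerate}
\item[(1)] For $\kappa\in]0,\infty[$, let $c(\kappa)$ be the supremum of the left side of (\ref{main-zeros}) over all $N,p,q,x_0,t,y$. Then
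$$\tfrac16(1+1/\kappa)\le c(\kappa)\le C(1+1/\kappa).$$
\item[(2)] For all $\tau_0\ge0$ and $\varepsilon>0$, there is a continuous temperature profile with values in $[\tau_0,\tau_0+\varepsilon]$ with the following property. For the processes with $p=q=N-1/2$ which start in the Chebyshev nodes, $\mathbb E\prod_i(y-X_{t,i})=\prod_j(y-z_j)$ for all $t\ge0$, but $\sup_\vartheta|d_N(\vartheta)|\to\infty$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\liminf_N\sup_\vartheta|d_N(\vartheta)|=B<\infty$. Then a subsequence of $(d_N)$ has a weak-$*$ limit in $L^\infty(0,\pi)$. By Lemma \ref{fourier}, the $b_n$ are thus the sine coefficients of a function bounded by $B$.

(1) For constant $\tau$ we have $b_n=\tau/(\pi n)$ for even $n$, and $b_n=0$ for odd $n$. These are the sine coefficients of $\frac\tau4(1-2\vartheta/\pi)$. Hence $c(\kappa)\ge\tau/4$. Moreover, $c(\kappa)$ also bounds the corresponding difference for the ensemble in Corollary \ref{special}. Its mean counting function is continuous, while the count of zeros jumps by $1$. So $c(\kappa)\ge1/2$. The lower bound follows from $\max(1/2,\tau/4)\ge(1+\tau)/6$, and the upper bound is Theorem \ref{main-theorem}.

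(2) Let $\tau=\tau_0+g$, where $g$ is continuous with values in $[0,\varepsilon]$, vanishes outside $[\pi/2,3\pi/4]$, and satisfies
$$\int_{\pi/2}^{3\pi/4}\frac{g(\vartheta)}{\vartheta-\pi/2}\,d\vartheta=\infty .$$
For instance, let $g(\vartheta)=1/|\log(\vartheta-\pi/2)|$ just to the right of $\pi/2$. The identity for the expected polynomial was noted in \ref{sec-processes}.

Consider the series $\sum_nb_n\sin n\vartheta$ in $L^2(0,\pi)$. By (1), the contribution of $\tau_0$ is bounded. Since $g\cot\vartheta$ is square integrable, the terms of $b_n$ which contain $g\cot\vartheta$ are absolutely summable. The remaining part is $-\tilde g/(2\pi)$, where
$$\tilde g(\vartheta)=\frac1{2\pi}\,\mathrm{p.v.}\int_{-\pi}^\pi g(|\vartheta'|)\cot\frac{\vartheta-\vartheta'}2\,d\vartheta'$$
is the conjugate function of the even extension of $g$. By monotone convergence, $\tilde g(\vartheta)\to-\infty$ for $\vartheta\uparrow\pi/2$. So the $b_n$ are not the sine coefficients of a bounded function, and $\sup_\vartheta|d_N(\vartheta)|\to\infty$.
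\end{proof}

\end{document}
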